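# Iterative differentiation of tame averaged solvers: linear convergence passes to the Jacobian without uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization often differentiates the iterates of a solver and uses the result as the Jacobian of the solution. For non-smooth problems, the known rates require a unique solution or a contraction. We remove both requirements for solvers whose steps are averaged, Lipschitz in the hyperparameters, and tame (for instance semialgebraic). If the iterates converge linearly, uniformly on a box of hyperparameters, then their Jacobians converge linearly to the Jacobian of the limit, in mean and almost everywhere. In particular, differentiating ISTA is linearly convergent at almost every hyperparameter for the Lasso, the group Lasso and sparse logistic regression, with any design matrix. A rate $e^{-\gamma k}$ for the iterates gives a rate $e^{-c\gamma^2k/\log^2(2/\gamma)}$ for the Jacobians, and the square cannot be avoided in this class of solvers. No polynomial rate can replace the linear one, even when the solution is unique.

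## 1 Introduction

Regularization parameters of sparse estimators can be tuned by gradient descent on a validation criterion. This requires the Jacobian of the estimator with respect to these parameters. *Iterative differentiation* approximates it by the Jacobian of the $k$-th iterate of a solver. Since convergence of functions does not imply convergence of their derivatives, this step needs a proof.

Bertrand et al. (2020) gave one for the Lasso and the weighted Lasso. When the solution is unique, they showed that the Jacobians of ISTA and of coordinate descent converge linearly after identification of the support. They tested the method on a problem with several solutions, but left that case without theory. In that case the Gram matrix on the support can be singular, so the Jacobian recursion need not contract, and the solution returned depends on the whole trajectory.

The solver itself is unaffected: ISTA converges linearly on every Lasso problem. One may therefore ask whether *linear convergence of the iterates is already enough*. We prove that it is for a large class of solvers. The results are the following.

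- For tame averaged solvers that are Lipschitz in the hyperparameters, uniform linear convergence of the iterates implies **linear convergence of the Jacobians** almost everywhere (Theorem 1). The steps may change with the iteration.
- An error bound on the solver is consequently sufficient. This covers ISTA for Lasso-type models on **every design** (Corollary 2). A version holds for random coordinate updates (Proposition 3).
- The exponent of the rate is **optimal up to logarithms**, and the conclusion **can fail at every polynomial rate** (Theorem 4).

Cyclic coordinate descent and inertial methods are not averaged in general, and are not covered.

**Notation.** The coefficients are $\beta\in\mathbb R^p$ and the hyperparameters are $\lambda\in\mathbb R^r$. Vector norms are Euclidean. A set or map is *tame* if it is definable in a fixed polynomially bounded o-minimal structure on $\mathbb R$. The main example consists of everything built from semialgebraic maps and analytic functions restricted to compact boxes. A family is tame if it consists of the fibers of one tame set. We use the basic finiteness properties of tame sets freely (van den Dries and Miller, 1996).

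## 2 Background

### 2.1 Problem setting

Let $\Lambda\subset\mathbb R^r$ be a compact box and let $K\subset\mathbb R^p$ be closed. A solver is a recursion
$$\beta^{(k+1)}(\lambda)=F\big(\beta^{(k)}(\lambda),\lambda,\xi_k\big),\tag{1}$$
whose iterates stay in $K$. The settings $\xi_k\in\Xi$, such as step sizes, form an arbitrary sequence that does not depend on $\lambda$. The initialization is tame and Lipschitz in $\lambda$, for instance constant.

**Assumption A.** The map $F:K\times\Lambda\times\Xi\to\mathbb R^p$ is tame. It is Lipschitz in $\lambda$, uniformly in $(\beta,\xi)$. It is *averaged* in $\beta$: for some $\kappa\in(0,1]$, every $T=F(\cdot,\lambda,\xi)$ satisfies
$$\|T\beta-T\beta'\|^2+\kappa\|(\beta-\beta')-(T\beta-T\beta')\|^2\le\|\beta-\beta'\|^2.\tag{2}$$

For convex problems, (2) holds for Douglas–Rachford steps and for proximal gradient steps of size less than twice the inverse smoothness constant (Bauschke and Combettes, 2017). One example is ISTA for the weighted Lasso,
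$$\min_\beta\ \frac1{2n}\|y-X\beta\|^2+\sum_j e^{\lambda_j}|\beta_j|.$$

Let $\hat\beta(\lambda)$ be the limit of (1). Given a criterion $\mathcal C$, the function to be tuned is $\mathcal L(\lambda)=\mathcal C(\hat\beta(\lambda))$. Each $\beta^{(k)}$ is Lipschitz, so its Jacobian $\mathcal J^{(k)}$ exists almost everywhere. For a program made of tame locally Lipschitz operations, forward and backward differentiation with Clarke derivatives return $\mathcal J^{(k)}$ at almost every $\lambda$ (Bolte and Pauwels, 2021). We ask whether $\hat\beta$ has a Jacobian $\hat{\mathcal J}$, and how fast $\mathcal J^{(k)}$ approaches it.

### 2.2 Iterative differentiation (unique solution)

The smooth contractive case goes back to Gilbert (1992). Bertrand et al. (2022) and Mehmood and Ochs (2022, 2024) treat non-smooth problems through identification of an active manifold, under non-degeneracy and restricted positive definiteness.

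The closest work is Bolte, Pauwels and Vaiter (2022). They need no identification, and they prove convergence almost everywhere, with a linear rate for piecewise smooth steps. They assume that the generalized Jacobians of the step in $\beta$ have norm less than one, at least near the solution. Grazzi, Pontil and Salzo (2024) refine the rates, also for contractions.

### 2.3 Iterative differentiation (several solutions)

The results we know of rely on a smooth iteration and a regular manifold of solutions. Arbel and Mairal (2022) study selection maps for Morse–Bott objectives. Pauwels and Vaiter (2023) prove convergence of the derivatives of the Sinkhorn–Knopp algorithm. Theorem 1 assumes nothing about the solution set.

## 3 Hypergradients for averaged solvers

### 3.1 Convergence of the Jacobians

**Theorem 1.** *Under Assumption A there is $c>0$, depending only on $F$, with the following property. Suppose that, for some $\gamma\in(0,1]$ and $M<\infty$,*
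$$\|\beta^{(k)}(\lambda)-\hat\beta(\lambda)\|\le Me^{-\gamma k}\qquad\text{for all }\lambda\in\Lambda,\ k\ge0.$$
*Then $\hat\beta\in W^{1,q}(\Lambda)$ for every $q<\infty$, and $\hat\beta$ is differentiable almost everywhere. With $\gamma'=c\gamma^2/\log^2(2/\gamma)$,*
$$\int_\Lambda\|\mathcal J^{(k)}-\hat{\mathcal J}\|\,d\lambda=O(e^{-\gamma'k}),$$
*and $\|\mathcal J^{(k)}(\lambda)-\hat{\mathcal J}(\lambda)\|=O(e^{-\gamma'k})$ for almost every $\lambda$.*

If $\nabla\mathcal C$ is locally Lipschitz, the computed hypergradients $\mathcal J^{(k)\top}\nabla\mathcal C(\beta^{(k)})$ therefore converge linearly to $\nabla\mathcal L(\lambda)$ almost everywhere.

The proof is in Appendices A.1–A.3. A small function with a large derivative must oscillate at fine scales, so we bound the speed at which a solver can create such oscillations.

We measure $\mathcal J^{(k)}$ in a fractional smoothness seminorm of small order $s$. Tameness implies that one step can increase the oscillation appreciably at only a few scales per point. Averagedness implies that it then loses oscillation at all the coarser scales. On balance, the seminorm grows by a factor $1+O(s^2\log^2(1/s))$ per step. Interpolation with the linear convergence of the iterates gains a factor $e^{-s\gamma/2}$ per step, which wins for small $s$.

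The principle that few scales are bad comes from quantitative differentiation (Dorronsoro, 1985; Cheeger and Naber, 2013). The use of an exponential weight with a quadratic cost is modeled on Davies (1987).

### 3.2 Application to Lasso-type problems

**Corollary 2.** *Let $F:\mathbb R^p\times\mathbb R^r\to\mathbb R^p$ be locally Lipschitz, tame on compact boxes, and satisfy (2). Suppose that for each $\lambda$ the set $\mathrm{Fix}_\lambda$ of fixed points is nonempty, and that an error bound*
$$\operatorname{dist}(\beta,\mathrm{Fix}_\lambda)\le C\|\beta-F(\beta,\lambda)\|\tag{3}$$
*holds on each bounded set, with $C$ depending on the set and on $\lambda$. Fix a constant initialization. Then, for almost every $\lambda$, the limit $\hat\beta$ is differentiable at $\lambda$ and $\mathcal J^{(k)}(\lambda)$ converges linearly to $\hat{\mathcal J}(\lambda)$.*

Condition (3) holds when $F$ is piecewise affine in $\beta$ (Robinson, 1981). This includes ISTA for the Lasso and the weighted Lasso. It also holds for proximal gradient steps with a quadratic or logistic loss and an $\ell_1$ or group Lasso penalty (Zhou and So, 2017). None of these cases requires a condition on $X$.

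**Remark (selected solution).** When there are several solutions, $\hat{\mathcal J}$ is the Jacobian of the one that the solver returns. It can depend on the initialization.

**Proposition 3.** *Let Assumption A hold with $K=\mathbb R^p$ and a constant setting. At each iteration, draw a coordinate uniformly and independently, and apply (1) to that coordinate only. Use the same draws for all $\lambda$. Suppose that*
$$\mathbb E\|\beta^{(k+1)}(\lambda)-\beta^{(k)}(\lambda)\|\le Me^{-\gamma k}\quad\text{on }\Lambda,\qquad\gamma\in(0,1].$$
*Then $\beta^{(k)}$ converges almost surely in $W^{1,1}(\Lambda)$. The weak Jacobian of its limit satisfies $\mathbb E\int_\Lambda\|\mathcal J^{(k)}-\hat{\mathcal J}\|=O(e^{-\gamma'k})$, with $\gamma'$ of the form in Theorem 1.*

*For the Lasso and the weighted Lasso, with step at most $n/\|X\|^2$, the hypothesis holds on a box around almost every $\lambda$.*

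Both statements are proved in Appendix A.4.

## 4 Counterexamples

Neither tameness nor averagedness can be dropped. Take $\Lambda=[0,1]$, $\beta^{(0)}=0$ and $\xi_k=2^{-k-1}$.

- The step $F=\xi\sin(\lambda/\xi)$ is averaged but not tame. The iterates converge linearly to $0$, while $\mathcal J^{(k)}=\cos(2^k\lambda)$ for $k\ge1$.
- The step $F=\lambda+|\beta-\lambda|-\xi$ is tame and satisfies (2) with $\kappa=0$. Here $|\beta^{(k)}-\lambda|\le2^{-k}$, while $|\mathcal J^{(k)}-1|=1$ almost everywhere.

The rate matters as well, even for a solver that repeats a single map.

**Theorem 4.** *There are semialgebraic solvers on $\mathbb R^4$ satisfying Assumption A with $\Lambda=[0,1]$, whose steps have a unique fixed point $\hat\beta(\lambda)=\lambda\hat{\mathcal J}$ with $\hat{\mathcal J}\ne0$, and which behave as follows.*

1. *For one map $F$, one constant $C$, and every small constant setting $\xi_k=\eta>0$,*
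$$\|\beta^{(k)}-\hat\beta\|\le2e^{-\eta k/2},\qquad\|\mathcal J^{(k)}-\hat{\mathcal J}\|\ge\|\hat{\mathcal J}\|\,e^{-C\eta^2k}.$$
2. *For every integer $\alpha\ge1$ there is a solver with a constant setting such that*
$$\sup_\Lambda\|\beta^{(k)}-\hat\beta\|=O(k^{-\alpha}),\qquad\inf_k\|\mathcal J^{(k)}-\hat{\mathcal J}\|>0.$$

*The lower bounds hold for all but countably many $\lambda$.*

Thus a solver that gains one digit every $N$ iterations may need order $N^2$ iterations per digit of the Jacobian. The construction (Appendix A.5) performs the fold $x\mapsto-|x|$ slowly, by projecting onto a rotating half-plane. A fold spread over $N$ steps loses only a fraction $O(1/N)$ of the length of a curve.

## Conclusion

For tame averaged solvers with Lipschitz dependence on the hyperparameters, a uniform linear rate for the iterates also gives a linear rate for the hypergradients, almost everywhere. Uniqueness and support identification are not needed. The constant $c$ of Theorem 1 comes from a stratification theorem and is not explicit. We do not know whether the failure in Theorem 4(2) can occur for proximal gradient steps.

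## A Proofs

### A.1 Chords of a tame set

Consider a tame family of closed sets $\Gamma\subset\mathbb R^n$. All constants in this subsection depend only on the family. We use two published results.

**Uniform Lipschitz stratifications** (Halupczok and Yin, 2018, Theorem 1.3.5 and Definition 1.3.3(3) with $c=2$; the notion is due to Mostowski). There are tame families of closed sets
$$\emptyset=\Gamma^{-1}\subset\Gamma^0\subset\dots\subset\Gamma^n=\Gamma$$
such that each $\Gamma^l\setminus\Gamma^{l-1}$ is empty or a $C^1$ manifold of dimension $l$. Let $T_z$ be the tangent space of the manifold containing $z$, and $\Pi_z$ the orthogonal projector onto it. Put $D_l(z)=\operatorname{dist}(z,\Gamma^l)$, with $\operatorname{dist}(z,\emptyset)=\infty$ and $1/\infty=0$. We need two cases of the conditions that these stratifications satisfy.

- **(S1)** If $y,z\in\Gamma^l\setminus\Gamma^{l-1}$ and $\|y-z\|\le2D_{l-1}(y)$, then $\|\Pi_y-\Pi_z\|\le C\|y-z\|/D_{l-1}(y)$.
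- **(S2)** Let $z\in\Gamma^e\setminus\Gamma^{e-1}$ and $l<e$, with $\Gamma^l\neq\emptyset$ and $D_{l-1}(z)\ge2D_l(z)$. List as $e_1>\dots>e_m=l$ the indices $i\in[l,e)$ with $D_{i-1}(z)\ge2D_i(z)$. Let $a_j$ be a point of $\Gamma^{e_j}$ nearest to $z$. Then
$$\|(\mathrm{Id}-\Pi_z)\Pi_{a_1}\cdots\Pi_{a_m}\|\le C\|z-a_1\|/D_{l-1}(z).$$

**Quasi-convex decompositions** (Kurdyka and Parusiński, 2006). Each set in a tame family is the union of a bounded number of pieces with the following property. Any two points $y_1,y_2$ of a piece are joined inside it by a piecewise $C^1$ arc of length at most $C\|y_1-y_2\|$.

Decompose every $\Gamma^l\setminus\Gamma^{l-1}$ in this way. Call the resulting pieces $P_1,\dots,P_{n_0}$.

**Lemma A.1.** *There is $C_0\ge2$ such that the following holds for $h>0$ and $0<\tau\le1/C_0$. Let $z_1,z_2,z\in\Gamma$ be pairwise within distance $h$. If none of the numbers $\operatorname{dist}(z_i,P_j)$, $i=1,2$, lies in $[\tau h,h/\tau]$, then*
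$$\operatorname{dist}(z_2-z_1,T_z)\le C_0\tau h.$$

*Proof.* We first show that, for $y\in\Gamma^l\setminus\Gamma^{l-1}$ and every $z\in\Gamma$,
$$\|(\mathrm{Id}-\Pi_z)\Pi_y\|\le C\|y-z\|/D,\qquad D=D_{l-1}(y).\tag{4}$$
The left side is at most one, so assume $\|y-z\|<D/4$. Then $z\in\Gamma^e\setminus\Gamma^{e-1}$ for some $e\ge l$. We use induction on $e$, the case $e=l$ being (S1).

If $e>l$, then $D_{l-1}(z)\ge3D/4\ge2D_l(z)$, so (S2) applies. Its points satisfy $\|a_j-z\|\le\|y-z\|$, and hence $\|a_j-y\|\le2\|y-z\|$. By induction and telescoping,
$$\|\Pi_y-\Pi_{a_1}\cdots\Pi_{a_m}\Pi_y\|\le\sum_j\|(\mathrm{Id}-\Pi_{a_j})\Pi_y\|\le C\|y-z\|/D.$$
Together with (S2), this proves (4).

Now let $l$ be the least index with $D_l(z_1)<\tau h$. Since $\Gamma^{l-1}$ is a union of pieces, the hypothesis gives $D_{l-1}(z_1)>h/\tau$. Some piece $P\subset\Gamma^l\setminus\Gamma^{l-1}$ is at distance less than $\tau h$ from $z_1$. Its distance from $z_2$ is less than $2h$, and hence less than $\tau h$ by the hypothesis.

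Choose $y_i\in P$ with $\|y_i-z_i\|<\tau h$, and join them by an arc in $P$ of length at most $Ch$. If $C_0$ is large, every point $y$ of the arc satisfies $\|y-z\|\le Ch$ and $D_{l-1}(y)\ge h/(2\tau)$. By (4), the unit tangent of the arc is within $C\tau$ of $T_z$. Integration gives $\operatorname{dist}(y_2-y_1,T_z)\le C\tau h$, and the lemma follows. ∎

### A.2 The effect of one step on regularity

For a vector-valued function $g$ on $\mathbb R$ and an interval $J$, let $g_J$ be the mean of $g$ on $J$. For $0<s<1$, define the seminorms
$$\operatorname{osc}_J g=\Big(\frac1{|J|}\int_J\|g-g_J\|^2\Big)^{1/2},\qquad
\mu_g(h)=\int_{\mathbb R}\operatorname{osc}_{[t,t+h]}g\,dt,\qquad
\Psi(g)=\sum_{m\ge0}2^{sm}\mu_g(2^{-m}).$$
A bounded tame function has piecewise monotone components, and hence finite total variation $\mathrm{TV}(g)$. Since $\mu_g(h)\le h\,\mathrm{TV}(g)$, it has $\Psi(g)<\infty$.

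Fix a linear isometry $\iota:\mathbb R^p\to\mathbb R^{p'}$. It is the identity except in the proof of Proposition 3. Consider a tame family of maps $G:K\times\mathbb R\to\mathbb R^{p'}$, Lipschitz in $t$ uniformly in $\beta$, whose increments at fixed $t$ satisfy
$$\|\Delta G\|^2+\kappa\|\iota\Delta\beta-\Delta G\|^2\le\|\Delta\beta\|^2.\tag{5}$$

**Lemma A.2.** *There are $C_1$ and $W_0$, depending only on the family and on $\kappa$, with the following property. Let $W\ge W_0$ be an integer and $s=1/W$. Let $x:\mathbb R\to K$ be tame and Lipschitz, and put $x^+(t)=G(x(t),t)$. If $u=x'$ and $u^+=(x^+)'$ vanish outside $[0,1]$, then*
$$\Psi(u^+)\le(1+C_1s^2\log^2W)\,\Psi(u)+C_1(\log W)\big(\|u\|_{L^2}+\|u^+\|_{L^2}\big).$$

*Proof.* Put $U=(u,u^+)$, $d=\iota u-u^+$ and $\tau=s^2$. For an interval $J$, define the defect
$$E(J)=\big((\operatorname{osc}_Ju^+)^2+\kappa(\operatorname{osc}_Jd)^2\big)^{1/2}-\operatorname{osc}_Ju.$$
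The triangle inequality gives
$$E(J)\le2\operatorname{osc}_Jd\le3\operatorname{osc}_JU.\tag{6}$$

Let $\mathcal A$ be the closed cone of pairs $(b,b^+)$ satisfying
$$(\|b^+\|^2+\kappa\|\iota b-b^+\|^2)^{1/2}-\|b\|\le0.$$
The left side is a 3-Lipschitz function of the pair. Taking $L^2$ means therefore gives a second bound:
$$\operatorname{dist}(U-U_J,\mathcal A)\le\sigma\ \text{ a.e. on }J\quad\Longrightarrow\quad E(J)\le3\sigma.\tag{7}$$

**Step 1: a block of $W$ scales.** Fix $j\ge0$ and $i\in\mathbb Z$. Put $H=2^{-jW}$ and $I=[iH,(i+2)H]$. We claim that
$$\sum_{m=jW}^{(j+1)W-1}\int_{iH}^{(i+1)H}E([t,t+2^{-m}])_+\,dt\le CH\big((\log W)\operatorname{osc}_Id+W\tau\operatorname{osc}_IU\big).\tag{8}$$
Let $a=\operatorname{osc}_IU$. By (6) we may assume $a>0$.

Remove the mean slope and normalize the amplitude:
$$z(t)=\Big(t,\ \frac{(x(t),x^+(t))-tU_I}{a}\Big),\qquad z'=(1,V),\qquad V=\frac{U-U_I}{a}.$$
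This curve lies in the closed set
$$\Gamma=\Big\{\Big(t,\ \frac{(\beta,G(\beta,t))-tU_I}{a}\Big):\beta\in K,\ t\in\mathbb R\Big\}.$$
As $G$, $U_I$ and $a$ vary, these sets form one tame family. Lemma A.1 thus applies with constants independent of $I$, $x$ and $W$.

The tangent spaces of $\Gamma$ have two properties.

- For all but finitely many $\theta$, we have $z'(\theta)\in T_{z(\theta)}$. Indeed, a tame curve is piecewise $C^1$ and piecewise contained in one stratum.
- If $(0,v)\in T_z$, then $v\in\mathcal A$. To see this, take a $C^1$ curve in $\Gamma$ with velocity $(0,v)$. Its $t$-coordinate is constant to first order. Since $G$ is Lipschitz in $t$, freezing $t$ does not change the velocity, and (5) applies.

For $g\in\{U,d\}$ and $t\in I$, define the maximal function over closed intervals
$$g^*(t)=\sup_{t\in J\subset I}\Big(\frac1{|J|}\int_J\|g-g_I\|^2\Big)^{1/2}.$$
Then $\operatorname{osc}_Jg\le g^*(t)$ whenever $t\in J\subset I$. The Hardy–Littlewood inequality gives $|\{g^*>y\}|\le C|I|(\operatorname{osc}_Ig)^2/y^2$. Consequently,
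$$\int_Id^*\le CH\operatorname{osc}_Id,\qquad\int_{\{U^*>a/\tau\}}U^*\le CH\tau a.\tag{9}$$

Call $t$ *critical at scale $h$* if some $\operatorname{dist}(z(t),P_l)$ lies in $[2\tau^2h,2h/\tau^4]$. Each $t$ is critical at no more than $n_0(1+6\log_2(1/\tau))\le C\log W$ dyadic scales. Sort the intervals $J=[t,t+h]$ in (8) into three classes.

*(a) $U^*(t)>a/\tau$.* By (6) and (9), these intervals contribute at most $CH\tau a$ at each of the $W$ scales.

*(b) An endpoint is critical at scale $h$.* By (6), $E(J)$ is at most twice the value of $d^*$ at that endpoint. Summing over all scales gives at most $C(\log W)\int_Id^*$, which is bounded by (9).

*(c) The remaining intervals.* Here the mean of $\|V\|$ on $J$ is at most $1/\tau$, so $z(J)$ has diameter at most $2h/\tau$. Apply Lemma A.1 with $(2h/\tau,\tau^3)$ in place of $(h,\tau)$, and divide by $h$. For every $\theta\in J$,
$$\operatorname{dist}\big((1,V_J),T_{z(\theta)}\big)\le2C_0\tau^2.$$
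Divide the nearest tangent vector by its first coordinate, which exceeds $1/2$ if $W_0$ is large. Since $\|V_J\|\le1/\tau$, this gives $(1,v)\in T_{z(\theta)}$ with $\|v-V_J\|\le8C_0\tau$.

Subtracting this vector from $z'(\theta)$ shows that $V(\theta)-v\in\mathcal A$ for almost every $\theta\in J$. Hence (7) applies with $\sigma=8C_0\tau a$. These intervals contribute at most $CH\tau a$ per scale, which completes the proof of (8).

**Step 2: summing the blocks.** With $H$ and $I$ as above, put $A_j(g)=\sum_{i\in\mathbb Z}H\operatorname{osc}_Ig$.

Let $J$ have length $h\ge4H$. It contains at most $h/H$ of the intervals $I$, and these cover almost every point at most twice. By Cauchy–Schwarz,
$$\sum_{I\subset J}H\operatorname{osc}_Ig\le h\operatorname{osc}_Jg.$$
Integrate over the position of $J$. Each $I$ is contained in $J$ for a set of positions of measure $h-2H\ge h/2$. Thus $A_j(g)\le2\mu_g(h)$.

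For $j\ge1$, average this bound over the $W-1$ scales $h=2^{-m}$ with $(j-1)W\le m\le jW-2$. At these scales $2^j\le2\cdot2^{sm}$. For $g$ supported in $[0,1]$ we also have $A_0(g)\le C\|g\|_{L^2}$. Therefore
$$\sum_{j\ge0}2^jA_j(g)\le Cs\Psi(g)+C\|g\|_{L^2}.\tag{10}$$

In block $j$ we have $2^{sm}\le2^{j+1}$. Combining (8), (10) and $\Psi(U)\le2\Psi(u)+\Psi(d)$ gives
$$\sum_m2^{sm}\int E([t,t+2^{-m}])\,dt\le Cs(\log W)\Psi(d)+Cs^2\Psi(u)+C(\log W)\|U\|_{L^2}.$$

**Step 3: absorbing $\Psi(d)$.** By the definition of $E$ and Minkowski's inequality in $\mathbb R^2$,
$$\big(\Psi(u^+)^2+\kappa\Psi(d)^2\big)^{1/2}\le(1+Cs^2)\Psi(u)+\varepsilon\sqrt\kappa\,\Psi(d)+C(\log W)\|U\|_{L^2}.$$
Here $\varepsilon=Cs(\log W)/\sqrt\kappa$, which is at most $1/2$ for large $W_0$. By Cauchy–Schwarz, the left side is at least
$$\sqrt{1-\varepsilon^2}\,\Psi(u^+)+\varepsilon\sqrt\kappa\,\Psi(d).$$
The terms in $\Psi(d)$ are finite and cancel. Since $(1-\varepsilon^2)^{-1/2}\le1+\varepsilon^2$, the lemma follows. ∎

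### A.3 Proof of Theorem 1

Let $\lambda(t)$ cross $\Lambda$ at constant speed, parallel to a coordinate axis, for $t\in[0,1]$. Keep it constant for $t\le0$ and for $t\ge1$. As this segment and $\xi$ vary, the maps $G(\beta,t)=F(\beta,\lambda(t),\xi)$ form a tame family satisfying (5).

Put $x_k(t)=\beta^{(k)}(\lambda(t))$ and $u_k=x_k'$. All bounds below are uniform over the segments. Since $F$ is nonexpansive in $\beta$ and Lipschitz in $\lambda$, we have $\|u_k\|_\infty=O(k+1)$. The components of $u_0$ have a uniformly bounded number of monotone pieces, so $\Psi(u_0)$ is bounded.

Choose the least integer $W\ge W_0$ with $C_1\log^2W/W\le\gamma/4$. Then $s=1/W\ge c_0\gamma/\log^2(2/\gamma)$, with $c_0>0$ depending only on $F$. Iterating Lemma A.2 gives
$$\Psi(u_k)=O\big((k+1)^2e^{s\gamma k/4}\big).\tag{11}$$

Let $g=x_{k+1}-x_k$ and $h=2^{-m}$. On $J=[t,t+h]$, the mean of $\|g'\|$ is at most $\operatorname{osc}_Jg'+\|g(t+h)-g(t)\|/h$. Integrating over $t$ gives
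$$\|g'\|_{L^1}\le2^{-sm}\Psi(g')+2^{m+1}\int_{-1}^2\|g\|.\tag{12}$$
Take $m=\lceil\gamma k/(2\log2)\rceil$. By (11) and the hypothesis, the right side is $O(e^{-s\gamma k/5})$. Fubini's theorem, applied in each coordinate direction, yields
$$\int_\Lambda\|\mathcal J^{(k+1)}-\mathcal J^{(k)}\|=O(e^{-s\gamma k/5}).\tag{13}$$

The integrand is $O(k+1)$, so these differences are summable in every $L^q$ with $q<\infty$. Hence $\beta^{(k)}\to\hat\beta$ in $W^{1,q}(\Lambda)$. The limit is continuous. Taking $q>r$ shows that it is differentiable almost everywhere, with derivative equal to its weak derivative.

Put $\gamma'=s\gamma/10$. Summing the tails of (13) shows that $\sum_ke^{\gamma'k}\|\mathcal J^{(k)}-\hat{\mathcal J}\|$ is integrable, and therefore finite almost everywhere. This proves both rates. ∎

### A.4 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* By translation, assume $\beta^{(0)}=0$. Fix a compact box $\Lambda$ and an integer $R$. Let $\Lambda_R$ be the tame set of $\lambda\in\Lambda$ that have a fixed point of norm at most $R$.

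For $\lambda\in\Lambda_R$, the iterates stay in the ball $K$ of radius $2R$. Every fixed point nearest to a point of $K$ has norm at most $5R$. The best constant in (3) on $K$ is therefore a finite tame function on $\Lambda_R$. By cell decomposition, almost every point of $\Lambda_R$ has a box neighborhood inside $\Lambda_R$ on which this constant is bounded, say by $C>1$.

On that box, put $\delta_k=\operatorname{dist}(\beta^{(k)},\mathrm{Fix}_\lambda)$. Then (2) and (3) give
$$\delta_{k+1}^2\le(1-\kappa/C^2)\delta_k^2,\qquad\|\beta^{(k)}-\hat\beta\|\le2\delta_k.$$
Theorem 1 applies. Countably many such boxes cover almost all of $\mathbb R^r$. ∎

*Proof of Proposition 3.* Let $F_j$ be the update of coordinate $j$. Put $\widetilde F=(F_1,\dots,F_p)/\sqrt p$ and $\iota\beta=(\beta,\dots,\beta)/\sqrt p$. For increments at fixed $\lambda$,
$$\|\Delta\widetilde F\|^2=\Big(1-\frac1p\Big)\|\Delta\beta\|^2+\frac1p\|\Delta F\|^2,\qquad
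\|\iota\Delta\beta-\Delta\widetilde F\|^2=\frac1p\|\Delta\beta-\Delta F\|^2.$$
Thus $\widetilde F$ satisfies (5).

Apply Lemma A.2 to $\widetilde F$, conditionally on the past draws. By Jensen's inequality on each interval, the conditional expectation of $\Psi(u_{k+1})$ is at most $\Psi(u^+)$. Also $\|u^+\|\le\|u_k\|+O(1)$, which gives $(\mathbb E\|u_k\|_{L^2}^2)^{1/2}=O(k+1)$. Hence (11)–(13) hold in expectation, and the first claims follow.

For the Lasso and the weighted Lasso with the stated step, no update increases the objective. The iterates therefore stay in a ball that is locally independent of $\lambda$. As in the previous proof, (3) holds on that ball with a uniform constant near almost every $\lambda$. The first identity above and (2) then give
$$\mathbb E\delta_{k+1}^2\le\Big(1-\frac{\kappa}{pC^2}\Big)\mathbb E\delta_k^2.$$
Finally, $\|\beta^{(k+1)}-\beta^{(k)}\|\le2\delta_k$. ∎

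### A.5 Proof of Theorem 4

**The map.** The state is $(w,x)\in\mathbb C\times\mathbb R^2$, with $|w|\le1$ for now. The variable $w$ acts as a clock. Let $a\in[0,1]$ be rational, let $N=2000$, and let $\eta>0$ be below a small absolute constant. Define
$$\varepsilon=\eta|w|^a,\qquad\ell=\eta^2|w|^3,\qquad\chi=\operatorname{Re}(w^N)/|w|^N.$$

Choose a semialgebraic Lipschitz path of unit vectors $\nu(\chi)$. It equals $(0,1)$ for $\chi\ge0$ and $(0,-1)$ for $\chi\le-1/2$. In between, it turns monotonically through $(-1,0)$. The half-plane $H_\chi=\{x:\langle x,\nu(\chi)\rangle\ge0\}$ always contains the negative horizontal axis.

Write $P$ for a projection and $B_\ell$ for the disc of radius $\ell$. Define $T(w,x)=(w^+,x^+)$ by
$$w^+=w-(1+\mathrm i)\varepsilon w,\qquad
x^+=(1-\varepsilon^2)P_{H_\chi}P_{B_\ell}x+\Big(\frac{N\varepsilon\ell\chi_+}{20},\,0\Big),$$
and set $T(0,x)=0$. This map is semialgebraic, jointly in $(w,x,\eta)$, and Lipschitz in $(w,x)$. Its only fixed point is $0$.

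**Averagedness.** Almost everywhere, the Jacobian of $T$ has the form $(v,u)\mapsto(v-Av,\ Bv+Du)$. Differentiating $(1+\mathrm i)\eta|w|^aw$ gives $\langle v,Av\rangle\ge\frac34\varepsilon|v|^2$ and $|Av|^2\le8\varepsilon^2|v|^2$. For small $\eta$, this implies
$$|v-Av|^2+\tfrac16|Av|^2\le(1-\varepsilon)|v|^2.\tag{14}$$

At fixed $w$, the map $x\mapsto x^+$ is, up to a translation, a composition of three maps satisfying (2) with $\kappa=1$. It is also $(1-\varepsilon^2)$-Lipschitz. So $\|u\|^2-\|Du\|^2$ is at least $\frac13\|u-Du\|^2$, and at least $\varepsilon^2\|u\|^2$. Averaging these two bounds and expanding gives
$$\begin{aligned}
\|Du+Bv\|^2+\tfrac16\|u-Du-Bv\|^2
&\le(1-\tfrac12\varepsilon^2)\|u\|^2+3\|B\|\|u\||v|+\tfrac76\|B\|^2|v|^2\\
&\le\|u\|^2+6\varepsilon^{-2}\|B\|^2|v|^2.
\end{aligned}$$
The definition of $x^+$ gives $\|B\|\le C\ell/|w|=C\eta^2|w|^2$. Hence $6\|B\|^2\le\varepsilon^3$ for small $\eta$.

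Adding (14) shows that the Jacobian of $(T,(\mathrm{Id}-T)/\sqrt6)$ has norm at most one. So $T$ satisfies (2) with $\kappa=1/6$ on the convex set $\{|w|\le1\}$, which it preserves. Precomposing with the projection onto this set extends $T$ to $\mathbb R^4$, with $\kappa=1/12$ and the same fixed point.

**The trajectories.** Write $\chi_k=\cos\varphi_k$, where $\varphi_k=-N\arg w_k$. For small $\eta$,
$$N\varepsilon_k\le\varphi_{k+1}-\varphi_k\le2N\varepsilon_k\le\tfrac1{10},\qquad
e^{-2\varepsilon_k}\le|w_{k+1}|/|w_k|\le e^{-\varepsilon_k/2}.\tag{15}$$
Start from $|w_0|=1$, $\varphi_0=-\pi/2$ and $x_0=(-\lambda\eta^2/2,0)$, where $\lambda\in[0,1]$.

Period $j$ consists of the steps with $\varphi_k+\pi/2\in[2\pi j,2\pi(j+1))$. Let $L_j$ be the value of $\ell$ at its start. By (15), the $\varepsilon_k$ sum to at most $7/N$ over a period. Hence $\ell\ge0.96L_j$ up to and including the start of the next period.

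Let $b_j$ be the sum of the horizontal translations in period $j$. They occur on a phase interval of length $\pi$, and $\chi\ge1/2$ on a subinterval of length $2\pi/3$. So (15) gives
$$L_j/50\le b_j\le L_j/4.$$

We claim that $x\in[-L_j/2,0]\times\{0\}$ at the start of period $j$, and that $P_{B_\ell}$ never moves the point. The first claim holds for $j=0$. Assuming it for $j$, follow the three parts of the period.

1. While $\chi\ge0$, the point stays on the horizontal axis, with norm at most $L_j/2$. At the end of this part, its norm is at most $\max(b_j,L_j/2-b_j)\le0.48L_j\le L_{j+1}/2$.
2. While $\nu$ turns to $(0,-1)$, the projection fixes points of the negative axis. A point of the positive axis is carried by the boundary ray of $H_\chi$ to the negative axis. Each projection multiplies its norm by the cosine of the angle turned, and that angle is at most $C\varepsilon_{k-1}$ at step $k$.
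3. During the rest of the period, the point stays on the negative axis.

The norm does not increase in the last two parts, so both claims follow.

This description also shows that $\lambda\mapsto x_k$ is piecewise affine. Away from its finitely many breakpoints,
$$\|\partial_\lambda x_k\|\ge\frac{\eta^2}2\prod_{i<k}(1-\varepsilon_i^2)\cos(C\varepsilon_i)\ge\frac{\eta^2}2\exp\Big(-C'\sum_{i<k}\varepsilon_i^2\Big).\tag{16}$$

**The solver.** Let $v_0=(0,(\eta^2/2,0))$, and set
$$F(\beta,\lambda,\eta)=\lambda v_0+T(\beta-\lambda v_0),\qquad\beta^{(0)}=(w_0,0).$$
Assumption A holds. The unique fixed point is $\hat\beta=\lambda v_0$, and $\beta^{(k)}-\hat\beta=(w_k,x_k)$. This vector has norm at most $2|w_k|$, and $\|\mathcal J^{(k)}-\hat{\mathcal J}\|=\|\partial_\lambda x_k\|$.

For $a=0$ we have $\varepsilon_k=\eta$, and (15) and (16) give statement 1.

For $a=1/\alpha$, (15) gives $1/\varepsilon_{k+1}\ge1/\varepsilon_k+a/2$, so $\varepsilon_k=O(1/k)$. Then $|w_k|=O(k^{-\alpha})$ and $\sum_k\varepsilon_k^2<\infty$. By (16), this gives statement 2. ∎
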